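\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A pointwise second-order condition equivalent to the integral one for singular stochastic controls with convex control constraint}
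\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic optimal control problems with a bounded convex control region, random data with bounded Lipschitz second derivatives, and the control in both drift and diffusion. For controls that are singular in the classical sense, we give a pointwise second-order necessary condition that is equivalent to the integral-type one. It needs no Malliavin regularity, and is stated through a supermartingale multiplier whose values are convex functions. It strictly strengthens the condition of H.~Zhang and X.~Zhang, and it characterizes the singular optimal controls of linear quadratic problems. For stationary controls in the interior of the control region, singular or not, the integral-type condition is equivalent to a linear matrix inequality. For singular controls with bounded adjoint processes, a strict form of our condition characterizes weak local optimality with growth in two cases. In the first, the Hamiltonian is less flat than every quartic. In the second, the problem is affine in the control, the control derivative of the diffusion vanishes along the reference pair, and two coefficient processes have bounded It\^o differentials.
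\end{abstract}

\section{Introduction}
Fix $T>0$ and a one-dimensional standard Wiener process $W(\cdot)$ on a complete probability space $(\Omega,\F,P)$, with augmented natural filtration $\{\F_t\}_{0\le t\le T}$. The state $x(\cdot)$ takes values in $\R^n$ and obeys
\begin{equation}\label{sys}
dx(t)=b(t,x(t),u(t))dt+\sigma(t,x(t),u(t))dW(t),\qquad x(0)=x_0 .
\end{equation}
The problem is to minimize
\begin{equation}\label{cost}
J(u)=\E\Big[\int_0^Tf(t,x(t),u(t))dt+h(x(T))\Big]
\end{equation}
over the set $\Uad$ of progressively measurable processes with values in a bounded convex set $U\subset\R^m$. The data may depend on $\omega$. They satisfy the standard assumptions (C1)--(C2) of Section~3.

A control $\bar u$ is singular in the classical sense when the Hamiltonian of Peng's maximum principle \cite{Peng} has zero gradient and zero Hessian with respect to the control at $\bar u$. Such controls call for second-order conditions. Tang \cite{Tang10} obtained a pointwise second-order condition for uncontrolled diffusions. Bonnans and Silva \cite{BS} obtained an integral-type one for controlled diffusions. H.~Zhang and X.~Zhang \cite{ZZ1} then passed from the integral-type condition to a pointwise one. Their main theorem says that a singular optimal control satisfies
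\begin{equation}\label{ZZ}
\ip{\bS(t)b_u(t)v}{v}+\ip{\nabla\bS(t)\sigma_u(t)v}{v}-\ip{\bS(t)\sigma_u(t)v}{\nabla\bar u(t)}\le0,\qquad v\in U-\bar u(t),
\end{equation}
a.s., for a.e.\ $t$. Here $\bS$ is built from the two adjoint processes (see \eqref{SR}), and $\nabla$ is the trace of the Malliavin derivative on the diagonal. The theorem assumes that $\bS$ is bounded, and that $\bS$ and $\bar u$ are Malliavin differentiable with such traces. Under hypotheses of the same kind, it has been extended to nonconvex control regions \cite{FZZ,ZZ2}, to evolution equations \cite{LZZ} and to model uncertainty \cite{Jing}.

Condition \eqref{ZZ} has two drawbacks. It requires regularity of the unknown control. Also, even when this regularity is available, it retains only part of the integral-type condition: it can hold strictly at a nonoptimal control of a linear quadratic problem (Example~\ref{ex2}). The aim of this paper is a pointwise condition that needs no such regularity and \emph{loses nothing}. We prove three results.

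\begin{enumerate}
\item For a singular control, the integral-type condition holds \emph{if and only if} a pointwise condition holds for some supermartingale multiplier (Theorem~\ref{thmA}). The control may lie anywhere in $U$, and only (C1)--(C2) are assumed. Every consequence of the integral-type condition, including \eqref{ZZ}, therefore follows from this one.
\item For a stationary control in the interior of $U$, singularity can be dropped. The multiplier is then a matrix process, and the equivalent condition is a linear matrix inequality (Theorem~\ref{thmB}).
\item For a singular control with bounded adjoint processes, under either of the hypotheses (S1), (S2) of Subsection~\ref{sub:strict}, the strict form of the pointwise condition is necessary and sufficient for $L^\infty$-local optimality with growth (Theorem~\ref{thmC}). The quartic threshold in (S1) is sharp.
\end{enumerate}
Nonsingular controls on the boundary of $U$ are not treated.

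Several of the ideas we use come from earlier work. For deterministic systems, \eqref{ZZ} is the condition of Jacobson \cite{Jac}; see also \cite{GK}. Nonnegativity of unconstrained deterministic quadratic functionals was characterized through a matrix function of bounded variation, under controllability assumptions, by Jacobson and Speyer \cite{JS} and Molinari \cite{Mol}; see \cite{CA}. Our multiplier is a stochastic, constrained counterpart of that function, and a storage function in the sense of Willems \cite{Wil}.

Linear matrix inequalities were used for stochastic linear quadratic problems with deterministic data in \cite{AMZ}. For random data, Tang \cite{Tang15} derived the Riccati equation from the parallelogram law and the Doob--Meyer decomposition of the value function, and we follow this method in Theorem~\ref{thmB}. Sun, Xiong and Yong \cite{SXY} treated uniformly convex indefinite problems. The work closest to Theorem~\ref{thmB} is that of F.~Zhang, Yang and Meng \cite{ZYM}. They obtain a Riccati equation with a compensating measure for degenerate problems, assuming a uniform quadratic lower bound on the conditional value. Optimality of $\bar u$ does not give such a bound, nor even a finite value, and we assume neither. In Theorem~\ref{thmA} a quadratic multiplier need not exist at all (Example~\ref{ex1}).

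Case (S2) of Theorem~\ref{thmC} is a stochastic analogue, without endpoint constraints, of the sufficient condition of Dmitruk \cite{Dm} (see also \cite{ABDL}). Its proof uses Goh's transformation \cite{Goh}. To our knowledge, the earlier second-order sufficient conditions for stochastic controls \cite{BS,LZZ} ask for coercivity in the $L^2$-norm of the control, which excludes singular controls.

Section~2 contains two auxiliary lemmas. In Section~3 we state the results and give examples. Section~4 contains the proofs of the three theorems.

\section{Some preliminaries}
\subsection{Notation}
We write $\|\cdot\|_q$ for the norm of $L^q([0,T]\times\Omega)$, $\chi_A$ for the indicator of a set $A$, and $\mathbf S^n$ for the symmetric $n\times n$ matrices with their usual order. ``Progressive'' means progressively measurable. We call $s$ a \emph{Lebesgue point} of $\varphi\in L^2([0,T]\times\Omega)$ if
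\[
\lim_{\theta\to0^+}\frac1\theta\int_s^{s+\theta}\E|\varphi(r)-\varphi(s)|^2dr=0 .
\]
Almost every $s$ is such a point. The letter $C$ denotes constants that may depend on the data and on the reference control.

\subsection{Two auxiliary results}
The first lemma will take the place of controllability assumptions.

\begin{lemma}\label{range}
Let $G$ be a progressive $\R^{d\times l}$-valued process with $\int_0^T|G|^2dt<\infty$ a.s. Let $\cX(t)$ be the range of $\int_0^tGG^\top ds$, and $\pi(t)$ the orthogonal projection onto it. Then, a.s.:
\begin{enumerate}
\item[(i)] $\eta\perp\cX(t)$ if and only if $G(s)^\top\eta=0$ for a.e.\ $s<t$;
\item[(ii)] $\cX(\cdot)$ is nondecreasing, takes at most $d+1$ values, and for each $t>0$ is constant on some interval $(t-\eps,t]$;
\item[(iii)] the columns of $G(t)$ lie in $\cX(t)$ for a.e.\ $t$, and those of $\int_0^tG\,dW$ lie in $\cX(t)$ for all $t$.
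\end{enumerate}
\end{lemma}

\begin{proof}
Assertion (i) is immediate. It shows that $\cX$ is nondecreasing and that $\cX(t)=\bigcup_{s<t}\cX(s)$ for $t>0$, which gives (ii). It also shows that, for a.e.\ $s$, the columns of $G(s)$ lie in $\cX(r)$ for every rational $r>s$. They therefore lie in $\cX(s)$, unless $s$ is one of the finitely many points where $\cX$ changes.

Hence $G_\theta(s):=\pi(\theta\lfloor s/\theta\rfloor)G(s)$ tends to $G(s)$ a.e.\ as $\theta\to0^+$, with $|G_\theta|\le|G|$. So $\int_0^tG_\theta\,dW\to\int_0^tG\,dW$ in probability. The columns of
\[
\int_0^tG_\theta\,dW=\sum_{0\le i\theta<t}\pi(i\theta)\int_{i\theta}^{(i+1)\theta\wedge t}G\,dW
\]
lie in $\cX(t)$. This proves the last claim for rational $t$. Approximation from the left gives it for all $t$.
\end{proof}

The second lemma is Doob's device of shifted partitions \cite{Doob}.

\begin{lemma}\label{sample}
Let $\varphi\in L^2([0,T]\times\Omega)$ be extended by zero to $\R\times\Omega$, and let $\cT\subset[0,T]$ have full measure. One can choose $a=a(\theta)\in(0,\theta)$ so that every point $t_i=a+i\theta$ of $[0,T]$ belongs to $\cT$, and
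$\varphi_\theta:=\sum_{i\in\mathbb Z}\varphi(t_i)\chi_{[t_i,t_{i+1})}$ tends to $\varphi$ in $L^2(\R\times\Omega)$ as $\theta\to0^+$.
\end{lemma}

\begin{proof}
In the norm of $L^2(\R\times\Omega)$, the mean of $\|\varphi_\theta-\varphi\|^2$ over $a\in(0,\theta)$ equals $\theta^{-1}\int_0^\theta\|\varphi(\cdot-r)-\varphi\|^2dr$, which tends to $0$. The values of $a$ for which the mean is not exceeded form a set of positive measure. The requirement on the points $t_i$ excludes only a null set.
\end{proof}

\section{Second-order conditions}
We work under the two basic assumptions of \cite{ZZ1}.
\begin{enumerate}
\item[\bf(C1)] $U$ is a bounded, convex, nonempty subset of $\R^m$.
\item[\bf(C2)] For fixed $(x,u)$, the processes $b,\sigma,f$ are progressive and $h$ is $\F_T$-measurable. All four functions are $C^2$ in $(x,u)$. Uniformly in $(t,\omega)$, their second derivatives are bounded and Lipschitz, the first derivatives of $b$ and $\sigma$ are bounded, and $b,\sigma,f,f_x,f_u,h,h_x$ are bounded on $\{x=0\}$.
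\end{enumerate}

\subsection{The integral-type condition}
Fix $\bar u\in\Uad$, not necessarily optimal, with state $\bar x$. Derivatives written without arguments, or with the argument $t$ only, are evaluated along $(\bar x,\bar u)$. Put
\[
H(t,x,u)=\ip{P_1(t)}{b(t,x,u)}+\ip{Q_1(t)}{\sigma(t,x,u)}-f(t,x,u),
\]
where the adjoint processes solve
\begin{align*}
dP_1&=-H_x\,dt+Q_1dW,\\
dP_2&=-\big(b_x^\top P_2+P_2b_x+\sigma_x^\top P_2\sigma_x+\sigma_x^\top Q_2+Q_2\sigma_x+H_{xx}\big)dt+Q_2dW,
\end{align*}
with $P_1(T)=-h_x(\bar x(T))$ and $P_2(T)=-h_{xx}(\bar x(T))$. Let $\Theta=1+|P_1|+|Q_1|+|P_2|+|Q_2|$. By the $L^q$ theory of backward equations \cite{EPQ}, $\sup_t(|P_1|+|P_2|)$ and $\int_0^T\Theta^2dt$ have moments of all orders. Define
\begin{equation}\label{SR}
\bS=H_{xu}+b_u^\top P_2+\sigma_u^\top Q_2+\sigma_u^\top P_2\sigma_x\in\R^{m\times n},\qquad
R=H_{uu}+\sigma_u^\top P_2\sigma_u .
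\end{equation}
With $\hat\sigma(t,u)=\sigma(t,\bar x(t),u)-\sigma(t,\bar x(t),\bar u(t))$, the increment of Peng's Hamiltonian is
\[
\bH(t,u)=H(t,\bar x(t),u)-H(t,\bar x(t),\bar u(t))+\tfrac12\ip{P_2(t)\hat\sigma(t,u)}{\hat\sigma(t,u)} .
\]
We call $\bar u$ \emph{stationary} if $H_u=0$ a.e. As in \cite{ZZ1}, it is \emph{singular} (in the classical sense) if, in addition, $R=0$ a.e.

For a bounded progressive process $v$, let $y^v$ solve
\[
dy^v=(b_xy^v+b_uv)dt+(\sigma_xy^v+\sigma_uv)dW,\qquad y^v(0)=0,
\]
and put
\[
\cQ(v)=\E\int_0^T\big[2\ip{\bS y^v}{v}+\ip{Rv}{v}\big]dt .
\]
We need a quantitative version of the expansions in \cite{BS,ZZ1}.

\begin{proposition}\label{expand}
Let {\rm(C1)--(C2)} hold, and let $u\in\Uad$ have state $x$. Put $v=u-\bar u$, $\xi=x-\bar x$, $e=\xi-y^v$ and $\mu=|\xi|^2+|v|^2$. Then
\begin{gather}
de=(b_xe+\rho_1)dt+(\sigma_xe+\rho_2)dW,\qquad e(0)=0,\qquad|\rho_1|+|\rho_2|\le C\mu,\label{err}\\
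\Big|J(u)-J(\bar u)+\E\int_0^T\big[\bH(t,u(t))+\ip{\bS\xi}{v}\big]dt\Big|
\le C\,\E\Big[|\xi(T)|^3+\int_0^T\Theta|\xi|\mu\,dt\Big],\label{exp1}\\
\Big|J(u)-J(\bar u)+\E\int_0^T\ip{H_u}{v}dt+\tfrac12\cQ(v)\Big|\le C\|v\|_6^3 .\label{exp2}
\end{gather}
If $b,\sigma,f$ are affine in $u$ and $\sigma_u(t)=0$ a.e., then \eqref{err}--\eqref{exp1} hold with $\mu=|\xi|^2+|\xi||v|$.
\end{proposition}

\begin{proof}
Write $\Delta\varphi=\varphi(t,x,u)-\varphi(t,\bar x,\bar u)$. In \eqref{err} we have $\rho_1=\Delta b-b_x\xi-b_uv$ and $\rho_2=\Delta\sigma-\sigma_x\xi-\sigma_uv$. Taylor's formula bounds them by $C\mu$ in both cases.

Put $\eta=\Delta\sigma-\sigma_x\xi=\sigma_uv+\rho_2$. It\^o's formula for $\ip{P_1}{\xi}+\frac12\ip{P_2\xi}{\xi}$ gives $J(\bar u)-J(u)=\E\int_0^TF\,dt+O(\E|\xi(T)|^3)$, where
\begin{align*}
F={}&\big[\Delta H-\ip{H_x}{\xi}-\tfrac12\ip{H_{xx}\xi}{\xi}\big]+\ip{P_2\xi}{b_uv+\rho_1}\\
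&+\ip{(Q_2+P_2\sigma_x)\xi}{\sigma_uv+\rho_2}+\tfrac12\ip{P_2\eta}{\eta}.
\end{align*}
Expand $H$ in $x$ around $(\bar x,u)$. The bracket becomes
\[
H(t,\bar x,u)-H(t,\bar x,\bar u)+\ip{H_{xu}\xi}{v}+\Theta\,O\big(|\xi|^3+|\xi|^2|v|+|\xi||v|^2\big),
\]
and the term $|\xi||v|^2$ is absent in the affine case. Next, $|\eta-\hat\sigma|\le C|\xi|\min(1,|\xi|+|v|)$ and $|\hat\sigma|\le C|v|$, while $\hat\sigma=0$ in the special case. So, in both cases, replacing $\eta$ by $\hat\sigma$ in the last term of $F$ changes it by at most $C\Theta|\xi|\mu$. This proves \eqref{exp1}.

Finally, $\bH(t,u)=\ip{H_u}{v}+\frac12\ip{Rv}{v}+O(\Theta|v|^3)$. The usual estimates for stochastic differential equations give $\E\sup_t(|\xi|^6+|e|^3)\le C\|v\|_6^6$. Since $|\bS|\le C\Theta$ and $\|\Theta\|_2<\infty$, H\"older's inequality yields \eqref{exp2}.
\end{proof}

For stationary $\bar u$, the integral-type condition of \cite{BS,ZZ1} reads
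\begin{equation}\label{I}
\cQ(u-\bar u)\le0\qquad\text{for all }u\in\Uad .
\end{equation}
Apply \eqref{exp2} to $u$ and to $\bar u+\eps(u-\bar u)$. We see that \eqref{I} is equivalent to optimality up to cubic terms: for some $C$,
\begin{equation}\label{cubic}
J(u)\ge J(\bar u)-C\|u-\bar u\|_6^3\qquad\text{for all }u\in\Uad .
\end{equation}
Suppose the problem is \emph{linear quadratic}, that is, $b,\sigma$ are affine and $f,h$ are quadratic in $(x,u)$. Then $J(\bar u+\eps v)$ is a quadratic polynomial in $\eps$, so the left side of \eqref{exp2} vanishes, and \eqref{I} is equivalent to optimality.

Let $\Phi$ solve $d\Phi=b_x\Phi\,dt+\sigma_x\Phi\,dW$ with $\Phi(0)$ the identity. It is invertible, and $\sup_t(|\Phi|+|\Phi^{-1}|)$ has moments of all orders. Put
\[
B=\Phi^{-1}(b_u-\sigma_x\sigma_u),\qquad D=\Phi^{-1}\sigma_u,\qquad S=\bS\Phi .
\]
By variation of constants,
\begin{equation}\label{voc}
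\bS(t)y^v(t)=S(t)\Big(\int_0^tBv\,ds+\int_0^tDv\,dW\Big).
\end{equation}

\subsection{Second-order condition in terms of a convex multiplier}

\begin{definition}\label{mult}
A \emph{multiplier} on $\R^d$ is a family of maps $V(t,\cdot):\Omega\times\R^d\to[0,+\infty]$, $t\in[0,T]$, each measurable for the product of $\F_t$ and the Borel $\sigma$-field, such that:
\begin{enumerate}
\item[(M1)] for each $t$, a.s., $V(t,\cdot)$ is convex and lower semicontinuous, $V(t,0)=0$, and $V(t,\lambda z)=\lambda^2V(t,z)$ for $\lambda>0$;
\item[(M2)] $\E[V(t,\zeta)\,|\,\F_s]\le V(s,\zeta)$ a.s., whenever $s\le t$ and $\zeta$ is $\F_s$-measurable.
\end{enumerate}
\end{definition}

This definition does not involve the data of the problem. Our main result is the following.

\begin{theorem}\label{thmA}
Let {\rm(C1)--(C2)} hold, and let $\bar u$ be singular in the classical sense. Then \eqref{I}, \eqref{cubic} and the following condition are equivalent.
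\begin{enumerate}
\item[\rm(P)] There is a multiplier $V$ on $\R^n$ such that, for a.e.\ $t$, a.s., for all $z\in\R^n$ and $v\in U-\bar u(t)$,
\begin{equation}\label{P}
\left\{\begin{aligned}
&V(t,D(t)v)=V(t,-D(t)v)=0,\\
&\ip{S(t)B(t)v}{v}+2\ip{S(t)z}{v}+V(t,z+B(t)v)\le V(t,z).
\end{aligned}\right.
\end{equation}
\end{enumerate}
In particular, every singular optimal control satisfies {\rm(P)}. In a linear quadratic problem, a singular control is optimal if and only if it satisfies {\rm(P)}.
\end{theorem}

The proof is in Subsection~\ref{sub:A}.

\begin{remark}
The choice $z=0$ in \eqref{P} gives
\begin{equation}\label{jac}
\ip{\bS(t)\big(b_u(t)-\sigma_x(t)\sigma_u(t)\big)v}{v}\le-V(t,B(t)v)\le0,
\end{equation}
which contains no Malliavin derivative. The proof of \eqref{ZZ} in \cite{ZZ1} uses optimality only through \eqref{I}. Hence (P) implies \eqref{ZZ} under the regularity hypotheses of \cite{ZZ1}. Examples~\ref{ex1} and~\ref{ex2} show that the converse fails.

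The value $+\infty$ must be allowed in Definition~\ref{mult}. Take $b=\sigma=h=0$, $f=xu$, $x_0=0$ and $U=[-1,1]$. Then $\bar u=0$ is singular and optimal, and \eqref{P} forces $V(t,z)=+\infty$ for $z\ne0$.
\end{remark}

Eliminating $V$ produces explicit tests. The simplest one adds a nonnegative term to the left side of Jacobson's inequality.

\begin{corollary}\label{two}
Let {\rm(C1)--(C2)} hold, let $\bar u$ be a singular optimal control, and let $p\in U$. For a.e.\ $(s,t)$ with $s<t$, and with $v=p-\bar u(s)$,
\begin{equation}\label{twotime}
\ip{S(s)B(s)v}{v}+\E\Big[\sup_{v'\in U-\bar u(t)}\frac{\big(\ip{S(t)B(s)v}{v'}^+\big)^2}{|\ip{S(t)B(t)v'}{v'}|}\,\Big|\,\F_s\Big]\le0\quad\text{a.s.},
\end{equation}
where $0/0=0$.
\end{corollary}

\begin{proof}
By homogeneity, \eqref{P} holds for all positive multiples of $v'\in U-\bar u(t)$. Since $V\ge0$,
\[
V(t,z)\ge\sup_{\lambda>0}\big[2\lambda\ip{S(t)z}{v'}+\lambda^2\ip{S(t)B(t)v'}{v'}\big].
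\]
By \eqref{jac}, the coefficient of $\lambda^2$ is nonpositive. So for $z=B(s)v$ the right side is the quotient in \eqref{twotime}. Now apply (M2), and then \eqref{jac} at time $s$.
\end{proof}

\subsection{Second-order condition in terms of a matrix multiplier}
Let $\cX(t)$ and $\pi(t)$ be as in Lemma~\ref{range} for the $n\times2m$ matrix $G=(B,D)$. For an $\mathbf S^n$-valued process $X$, write $X_s(t)=\pi(s)X(t)\pi(s)$.

A \emph{matrix multiplier} is a triple $(\Pi,A,\Lambda)$ of progressive $\mathbf S^n$-valued processes, with $\Pi\ge0$, that has the following property. For each rational $s\in[0,T)$, a.s., $\int_s^T(|A_s|+|\Lambda_s|^2)dr<\infty$, and
\[
\Pi_s(t)+\int_s^tA_s\,dr-\int_s^t\Lambda_s\,dW,\qquad t\in[s,T],
\]
is c\`adl\`ag and nonincreasing. If $\cX(t)=\R^n$ for $t>0$, this just says that $d\Pi\le-A\,dt+\Lambda\,dW$ on $(0,T]$.

\begin{theorem}\label{thmB}
Let {\rm(C1)--(C2)} hold. Let $\bar u$ be stationary, with $\bar u(t)$ in the interior of $U$ for a.e.\ $(t,\omega)$. Then \eqref{I} holds if and only if there is a matrix multiplier such that, for a.e.\ $(t,\omega)$,
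\begin{equation}\label{LMI}
\ip{(R+D^\top\Pi D)v}{v}+2\ip{(S+B^\top\Pi+D^\top\Lambda)z}{v}-\ip{Az}{z}\le0
\end{equation}
for all $z\in\cX(t)$ and $v\in\R^m$.
\end{theorem}

Nothing is assumed on the rank of $R$ or on controllability. The proof is in Subsection~\ref{sub:B}.

\subsection{The strict condition and local optimality}\label{sub:strict}
Let $g:\R^m\to\R^k$ be either $g(v)=|v|$, with $k=1$, or $g(v)=v$, with $k=m$. We measure growth by
\[
\cN(v)=\E\Big[|w(T)|^2+\int_0^T|w(t)|^2dt\Big],\qquad w(t)=\int_0^tg(v(s))ds .
\]
For the first choice, $\cN(v)$ is comparable to $\E(\int_0^T|v|dt)^2$. For the second, it is the quantity used in the deterministic theory \cite{ABDL,Dm}. Given $c>0$, define the $\R^{n+k}$-valued maps
\begin{equation}\label{bdg}
\begin{gathered}
\beta(t,v)=\big(B(t)v,\ g(v)\big),\qquad \delta(t,v)=\big(D(t)v,\ 0\big),\\
\gamma(t,v)=\big(S(t)^\top v,\ c(1+T-t)g(v)\big).
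\end{gathered}
\end{equation}
The strict form of (P) is as follows.
\begin{enumerate}
\item[$(\mathrm P_c)$] There is a multiplier $V$ on $\R^{n+k}$ such that, for a.e.\ $t$, a.s., for all $z\in\R^{n+k}$ and $v\in U-\bar u(t)$,
\begin{equation}\label{Pc}
V(t,\pm\delta(t,v))=0,\qquad \ip{\gamma(t,v)}{2z+\beta(t,v)}+V(t,z+\beta(t,v))\le V(t,z).
\end{equation}
\end{enumerate}
We consider two situations.
\begin{enumerate}
\item[\bf(S1)] $g(v)=|v|$. For every $M>0$ there is $\eps>0$ such that, for a.e.\ $(t,\omega)$, one has $\bH(t,p)\le-M|p-\bar u(t)|^4$ for all $p\in U$ with $|p-\bar u(t)|\le\eps$.
\item[\bf(S2)] $g(v)=v$. The functions $b,\sigma,f$ are affine in $u$, and $\sigma_u(t)=0$ a.e. The processes $b_u(\cdot)$ and $\bS(\cdot)$ agree a.e.\ with It\^o processes having bounded drift and diffusion coefficients.
\end{enumerate}

\begin{theorem}\label{thmC}
Let {\rm(C1)--(C2)} hold, let $\bar u$ be singular, and let $P_1,Q_1,P_2,Q_2$ be bounded. Assume {\rm(S1)} or {\rm(S2)}. Then $(\mathrm P_c)$ holds for some $c>0$ if and only if there are $c',\eps>0$ such that
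\begin{equation}\label{growth}
J(u)\ge J(\bar u)+c'\cN(u-\bar u)\qquad\text{for all }u\in\Uad\text{ with }\|u-\bar u\|_\infty\le\eps .
\end{equation}
\end{theorem}

The proof is in Subsection~\ref{sub:C}. We close the section with three examples. In each of them $x_0=0$, the control $\bar u=0$ is singular, and $P_1=Q_1=Q_2=0$.

\begin{example}\label{ex1}
Let $n=m=1$, let $a$ and $\nu$ be bounded progressive processes, and consider
\[
dx=u\,dt+\nu(t)u\,dW,\qquad J(u)=\E\int_0^Ta(t)x(t)u(t)dt .
\]
Here $P_2=0$, $S=-a$, $B=1$ and $D=\nu$. For deterministic $a$, the hypotheses of \cite{ZZ1} hold, and \eqref{ZZ} says only that $a\ge0$.

Let $U=[-1,1]$. Then \eqref{LMI} means that $\nu\Pi=0$, $a=\Pi+\nu\Lambda$ and $A\ge0$. By the occupation times formula, $\Lambda=0$ a.e.\ on $\{\Pi=0\}$, so $\nu\Lambda=0$. Thus $\bar u$ is optimal if and only if $a\nu=0$ a.e.\ and $a$ agrees a.e.\ with a nonnegative c\`adl\`ag supermartingale on $(0,T]$. Regularity of $\bS=-a$ is here a consequence of optimality.

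Now let $U=[0,1]$ and $\nu=0$. For every $a\ge0$, condition (P) holds with $V(t,z)=\|a\|_\infty(z^-)^2$, because $V(t,z)-a(t)z^2$ is nonincreasing in $z$. If $a(t)=t$, no multiplier that is even in $z$ satisfies \eqref{P}. Indeed, it would also serve for $U=[-1,1]$, where $\bar u$ is not optimal.
\end{example}

\begin{example}\label{ex2}
Let $T=2/5$, $U=[-1,1]$, and
\[
dx_1=u\,dt,\qquad dx_2=x_1dt+2^{-1/2}x_1dW,\qquad J(u)=\tfrac12\E\Big[\int_0^Tx_1^2dt-x_2(T)^2\Big].
\]
With $\tau_t=T-t$, the second adjoint equation gives $\bS(t)=(\tau_t^2-\tau_t/2,\ \tau_t)$. Hence
\[
S(t)B(s)=\tau_t\big(\tau_s-\tfrac12+2^{-1/2}(W(t)-W(s))\big),\qquad s\le t .
\]
The left side of \eqref{ZZ} is $\tau_t(\tau_t-\frac12)v^2$, which is negative for $t<T$ and $v\ne0$. For $v=1$, the left side of \eqref{twotime} is
\[
\tau_s\big(\tau_s-\tfrac12\big)+\frac{\tau_t}{\frac12-\tau_t}\Big[\big(\tau_s-\tfrac12\big)^2+\frac{t-s}2\Big].
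\]
This equals $1/30$ at $(s,t)=(0,1/5)$, and so it is positive nearby. Therefore $\bar u$ is not optimal.
\end{example}

\begin{example}\label{ex3}
Let $T=1$, $U=[0,1]$, $M_0\ge0$ and $M_1>8+2M_0$. Consider
\[
dx_1=u\,dt,\quad dx_2=u\,dW,\quad J(u)=\E\Big[x_1(1)^2-M_1\sin^3x_2(1)+\int_0^1(x_1^2+M_0u^4)dt\Big].
\]
Then $P_2=\operatorname{diag}(2t-4,0)$ and $\bH(t,u)=-M_0u^4$. For both choices of $g$ we have $\cQ(u)=-2\cN(u)$ on $\Uad$. So $(\mathrm P_2)$ holds, by Proposition~\ref{key} below.

Let $u_\eps=\eps\chi_{[0,\eps^2]}+\eps\chi_{\{W(\eps^2)>0\}}\chi_{(\eps^2,2\eps^2]}$. Then $0\le x_1\le2\eps^3$ and $x_2(1)=\eps^2Y$, where $Y=G_1+\chi_{\{G_1>0\}}G_2$ with $G_1,G_2$ independent standard Gaussian variables. Since $\E Y^3=3/\sqrt{2\pi}>1$,
\[
J(u_\eps)\le(8+2M_0-M_1)\eps^6+O(\eps^{10})<0=J(\bar u)
\]
for small $\eps$. Thus no fixed value of $M$ suffices in (S1). The case $M_0=0$ shows that $\sigma_u(t)=0$ cannot be dropped from (S2). If $M_0u^4$ is replaced by $u^3$, then (S1) holds, and $\bar u$ satisfies \eqref{growth} for every $M_1$.
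\end{example}

\section{Proofs of the main results}
We first construct a multiplier, in a setting that covers all three theorems. Let $\beta,\delta,\gamma$ be given by \eqref{bdg}. We also allow $k=0$, meaning that the second components are absent and $\cN=0$. In that case \eqref{Pc} is \eqref{P}. The three maps are positively homogeneous in $v$.

Let $\cK$ be either
\[
\cK_U=\{\lambda(u-\bar u)\mid\lambda\ge0,\ u\in\Uad\}
\]
or the space $\cK_\infty$ of all bounded progressive $\R^m$-valued processes. Both are convex cones, stable under multiplication by indicators of progressive sets. For $v\in\cK$ write $\beta^v(t)=\beta(t,v(t))$, and likewise $\delta^v$ and $\gamma^v$. For $s\le t$ put
\begin{gather*}
Z^v(t)=\int_0^t\beta^vdr+\int_0^t\delta^vdW,\\
I_s^t(z;v)=\int_s^t\big[2\ip{\gamma^v(r)}{z+Z^v(r)-Z^v(s)}+\ip{R(r)v(r)}{v(r)}\big]dr .
\end{gather*}
By \eqref{voc} and an integration by parts,
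\begin{equation}\label{IQ}
\E I_0^T(0;v)=\cQ(v)+c\,\cN(v).
\end{equation}

Let $\Xi=1+\sup_t(|\Phi|+|\Phi^{-1}|)$. The Lipschitz constants in $v$ are at most $C\Xi$ for $\beta$ and $\delta$, and at most $C\Xi\Theta$ for $\gamma$. Also $|R|\le C\Theta$. Hence $\beta^v,\delta^v,\gamma^v\in L^2([0,T]\times\Omega)$. Equip $\cK$ with $\|\cdot\|_6$. By the H\"older and Doob inequalities, $v\mapsto\gamma^v$ is Lipschitz into $L^2(\Omega;L^1(0,T))$, and $v\mapsto Z^v$ is Lipschitz into $L^2(\Omega;C[0,T])$. It follows that
\begin{equation}\label{Ibound}
\E\sup_{s\le t}|I_s^t(0;v)|\le C\|v\|_6^2,
\end{equation}
and that
\[
\ell_t(v)=\E\Big[\int_t^T\gamma^vdr\,\Big|\,\F_t\Big]\in L^2(\Omega),\qquad q_t(v)=\E[I_t^T(0;v)\,|\,\F_t]\in L^1(\Omega)
\]
depend continuously on $v$. Put $L_t(z;v)=2\ip{\ell_t(v)}{z}+q_t(v)$. If $\zeta$ is $\F_t$-measurable and square integrable, then $L_t(\zeta;v)=\E[I_t^T(\zeta;v)\,|\,\F_t]$.

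Since $\F_T$ is countably generated up to null sets, $\cK$ has a countable dense subset $\cK_0$. We take $\cK_0$ stable under multiplication by nonnegative rationals. When $\cK=\cK_\infty$, we take it to be a vector space over the rationals. Define
\begin{equation}\label{V}
V(t,z)=\sup_{v\in\cK_0}L_t(z;v).
\end{equation}

\begin{lemma}\label{value}
Assume that $\E I_0^T(0;v)\le0$ for all $v\in\cK$. Then $V$ is a multiplier, and:
\begin{enumerate}
\item[(i)] for each $t$ and $v\in\cK$, a.s., $L_t(z;v)\le V(t,z)$ for all $z$;
\item[(ii)] for $s\le t$, $v\in\cK$ and every square integrable $\F_s$-measurable $\zeta$,
\[
\E\big[V(t,\zeta+Z^v(t)-Z^v(s))+I_s^t(\zeta;v)\,\big|\,\F_s\big]\le V(s,\zeta)\quad\text{a.s.};
\]
\item[(iii)] if $k=0$ and $\cK=\cK_\infty$, then for each $t$, a.s., the set where $V(t,\cdot)$ is finite is a subspace, on which $V(t,\cdot)$ is a quadratic form.
\end{enumerate}
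\end{lemma}

\begin{proof}
As a countable supremum of affine functions, one of which is zero, $V(t,\cdot)$ is measurable, convex, lower semicontinuous and nonnegative. Testing the hypothesis with $v\chi_E\chi_{(t,T]}$, $E\in\F_t$, gives $q_t(v)\le0$ a.s. So $V(t,0)=0$.

The identity $L_t(\lambda z;\lambda v)=\lambda^2L_t(z;v)$ gives homogeneity for rational $\lambda>0$. Lower semicontinuity then gives $V(t,\lambda z)\le\lambda^2V(t,z)$ for all $\lambda>0$. The same inequality for $1/\lambda$ gives equality. Thus (M1) holds.

For (i), approximate $v$ by elements of $\cK_0$, and pass to a subsequence along which $\ell_t$ and $q_t$ converge a.s.

For (ii), write $\cK_0=\{v_1,v_2,\dots\}$ with $v_1=0$, and put $\zeta'=\zeta+Z^v(t)-Z^v(s)$. Given $l$, let $E_j\in\F_t$ be the event that $j$ is the first index attaining $\max_{i\le l}L_t(\zeta';v_i)$. The process $\tilde v=v\chi_{[0,t]}+\sum_{j\le l}\chi_{E_j}v_j\chi_{(t,T]}$ belongs to $\cK$. By (i),
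\[
V(s,\zeta)\ge L_s(\zeta;\tilde v)=\E\Big[I_s^t(\zeta;v)+\max_{j\le l}L_t(\zeta';v_j)\,\Big|\,\F_s\Big].
\]
Monotone convergence as $l\to\infty$ gives (ii). Taking $v=0$, and localizing on the events $\{|\zeta|\le j\}$, gives (M2).

In case (iii), a.s., $L_t(-z;-v)=L_t(z;v)$ and
\[
L_t(z+z';v+v')+L_t(z-z';v-v')=2L_t(z;v)+2L_t(z';v')
\]
for all $z,z'$ and all $v,v'\in\cK_0$. The map $(v,v')\mapsto(v+v',v-v')$ is a bijection of $\cK_0^2$. Taking suprema, we see that $V(t,\cdot)$ is even and satisfies the parallelogram law. The set where it is finite is therefore a subspace. On this subspace it is convex, hence continuous, and a continuous solution of the parallelogram law is a quadratic form.
\end{proof}

\subsection{Proof of Theorem \ref{thmA}}\label{sub:A}
The relations between \eqref{I}, \eqref{cubic} and optimality were established after Proposition~\ref{expand}. What remains is the case $k=0$ of the next result.

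\begin{proposition}\label{key}
Let $R=0$. Then $\cQ+c\,\cN\le0$ on $\cK_U$ if and only if $(\mathrm P_c)$ holds.
\end{proposition}

\begin{proof}
Take $\cK=\cK_U$, and let $U_0$ be a countable dense subset of $U$. Both implications pass through the following property.
\begin{enumerate}
\item[(O)] For a.e.\ $(s,t,\omega)$ with $s<t$, one has $\ip{\gamma(t,v')}{\delta(s,v)}=0$ for all $v\in U-\bar u(s)$ and $v'\in U-\bar u(t)$.
\end{enumerate}
Suppose that (O) holds, and fix $v\in\cK$ and $s$. Apply Lemma~\ref{range}(i) and (iii) to $G=\delta^v\chi_{(s,T]}$. We find that $\gamma^v(t)$ is orthogonal to $\int_s^t\delta^vdW$ for a.e.\ $(t,\omega)$ with $t>s$. Hence
\begin{equation}\label{reduced}
I_s^T(z;v)=2\int_s^T\Big\langle\gamma^v(t),\,z+\int_s^t\beta^vdr\Big\rangle dt\quad\text{a.s.}
\end{equation}

\emph{Step 1. The integral inequality implies {\rm(O)}.} Fix $v,v'\in\cK$ and a common Lebesgue point $s<T$ of $\beta^v,\delta^v,\gamma^v$. Put
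\[
\kappa(t)=\ip{\gamma^{v'}(t)}{\delta^v(s)},\qquad G_\theta=\theta^{-1/2}\big(W(s+\theta)-W(s)\big).
\]
For $\eps>0$, the process
\[
v_\theta=\theta^{-1/2}v\,\chi_{(s,s+\theta]}+\eps\,v'\,\chi_{\{G_\theta\kappa>0\}}\,\chi_{(s+\theta,T]}
\]
belongs to $\cK$. We split $\E I_0^T(0;v_\theta)$ into three terms and let $\theta\to0^+$.

The interval $(s,s+\theta]$ contributes $2\theta^{-1}\E\int_s^{s+\theta}\ip{\gamma^v(r)}{Z^v(r)-Z^v(s)}dr$. This is $O(\theta^{1/2})$ by the Cauchy--Schwarz inequality. Next, $\theta^{-1/2}(Z^v(s+\theta)-Z^v(s))-G_\theta\delta^v(s)\to0$ in $L^2(\Omega)$. So the term linear in $\eps$ equals $2\eps\,\E\int_{s+\theta}^T(G_\theta\kappa)^+dt+o(1)$. By \eqref{Ibound}, the term quadratic in $\eps$ is at least $-C\eps^2\|v'\|_6^2$. The sum of the three terms is nonpositive and $\eps$ is arbitrary. Therefore
\begin{equation}\label{lim0}
\lim_{\theta\to0^+}\E\int_{s+\theta}^T\big(G_\theta^+\kappa^++G_\theta^-\kappa^-\big)dt=0 .
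\end{equation}

Let $Y_\pm=1\wedge\int_s^T\kappa^\pm dt$. Since $1\wedge\int_{s+\theta}^T\kappa^\pm dt\to Y_\pm$ in $L^2(\Omega)$, it follows from \eqref{lim0} that $\E[G_\theta^\pm Y_\pm]\to0$. On the other hand, $G_\theta$ is standard Gaussian, $\F_{s+\theta}$-measurable and independent of $\F_s$. By right continuity of the filtration, $\E[Y_\pm\,|\,\F_{s+\theta}]\to\E[Y_\pm\,|\,\F_s]$ in $L^2(\Omega)$. Thus $\E[G_\theta^\pm Y_\pm]\to(2\pi)^{-1/2}\E Y_\pm$.

We conclude that $\kappa=0$ a.e.\ on $(s,T]\times\Omega$. Take $v=p-\bar u$ and $v'=p'-\bar u$ with $p,p'\in U_0$. Fubini's theorem and continuity in $(p,p')$ then give (O).

\emph{Step 2. The integral inequality implies $(\mathrm P_c)$.} Let $V$ be given by \eqref{V}. Fix $t<T$ that is a Lebesgue point of $\beta^v,\delta^v,\gamma^v$ for all $v=p-\bar u$, $p\in U_0$. Require also that the identity in (O) holds at $(t,r,\omega)$ for a.e.\ $(r,\omega)$ with $r>t$. Almost every $t$ qualifies.

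Let $v=p-\bar u$ with $p\in U_0$, and let $v'\in\cK_0$. By the choice of $t$, we have $\ip{\ell_t(v')}{\delta^v(t)}=0$ a.s. Hence $V(t,\pm\delta^v(t))=V(t,0)=0$.

Now put $v_\theta=\theta^{-1}v\chi_{(t,t+\theta]}+v'\chi_{(t+\theta,T]}\in\cK$. By \eqref{reduced},
\begin{align*}
I_t^T(0;v_\theta)={}&\frac2{\theta^2}\int_t^{t+\theta}\Big\langle\gamma^v(r),\int_t^r\beta^vds\Big\rangle dr\\
&+2\int_{t+\theta}^T\Big\langle\gamma^{v'}(r),\ \frac1\theta\int_t^{t+\theta}\beta^vds+\int_{t+\theta}^r\beta^{v'}ds\Big\rangle dr .
\end{align*}
Since $t$ is a Lebesgue point, this tends in $L^1(\Omega)$ to $\ip{\gamma^v(t)}{\beta^v(t)}+I_t^T(\beta^v(t);v')$. Also $\ell_t(v_\theta)\to\gamma^v(t)+\ell_t(v')$ in $L^2(\Omega)$. Choose a sequence $\theta\to0^+$ along which $q_t(v_\theta)$ and $\ell_t(v_\theta)$ converge a.s. Lemma~\ref{value}(i) gives, a.s.\ and for all $z$,
\[
\ip{\gamma^v(t)}{2z+\beta^v(t)}+L_t(z+\beta^v(t);v')\le V(t,z).
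\]
The supremum over $v'\in\cK_0$ yields \eqref{Pc} for all $v\in U_0-\bar u(t)$. Lower semicontinuity extends both parts of \eqref{Pc} to $U-\bar u(t)$.

\emph{Step 3. $(\mathrm P_c)$ implies {\rm(O)}.} Let $V$ now be any multiplier as in $(\mathrm P_c)$, and let $\cT$ be a set of full measure of times at which \eqref{Pc} holds a.s. By homogeneity, \eqref{Pc} also holds for all nonnegative multiples of $v$.

Let $s<t$ belong to $\cT$, let $p\in U_0$, and put $\zeta=\pm\delta(s,p-\bar u(s))$. Then $V(s,\zeta)=0$, and (M2) gives $V(t,\zeta)=0$ a.s. Use \eqref{Pc} at time $t$, with $z=\zeta$ and with $\lambda v'$, $\lambda>0$, in place of $v$. Since $V\ge0$, we obtain
\[
2\ip{\gamma(t,v')}{\zeta}+\lambda\ip{\gamma(t,v')}{\beta(t,v')}\le0 .
\]
Letting $\lambda\to0^+$, for both signs of $\zeta$, gives $\ip{\gamma(t,v')}{\zeta}=0$. Continuity in $p$ and Fubini's theorem give (O).

\emph{Step 4. $(\mathrm P_c)$ implies the integral inequality.} Fix $v\in\cK$. Apply Lemma~\ref{sample} to $\varphi=(\beta^v,\gamma^v)$ and $\cT$, and let $t_0<\dots<t_l$ be the resulting points of $[0,T]$. Put $\zeta_i=\theta\sum_{0\le j<i}\beta^v(t_j)$. By \eqref{Pc}, with $z=\zeta_i$ and with $\theta v(t_i)$ in place of $v$,
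\[
\theta\ip{\gamma^v(t_i)}{2\zeta_i+\theta\beta^v(t_i)}+V(t_i,\zeta_{i+1})\le V(t_i,\zeta_i)\quad\text{a.s.}
\]
The first term is integrable. Since $\zeta_{i+1}$ is $\F_{t_i}$-measurable, (M2) gives $\E V(t_{i+1},\zeta_{i+1})\le\E V(t_i,\zeta_{i+1})$ for $i<l$. Moreover $V(t_0,\zeta_0)=0$. By induction all these expectations are finite. Summing, and using $V\ge0$, we obtain
\[
0\ge\E\sum_{i=0}^l\theta\ip{\gamma^v(t_i)}{2\zeta_i+\theta\beta^v(t_i)}
=2\,\E\int_0^{T+\theta}\Big\langle\gamma^v_\theta(t),\int_0^t\beta^v_\theta\,dr\Big\rangle dt,
\]
where $\beta^v_\theta,\gamma^v_\theta$ are the step processes of Lemma~\ref{sample}. Let $\theta\to0^+$. By \eqref{reduced} and \eqref{IQ}, the right side tends to $\cQ(v)+c\,\cN(v)$.
\end{proof}

\subsection{Proof of Theorem \ref{thmB}}\label{sub:B}
Take $k=0$ and $\cK=\cK_\infty$. If $v\in\cK_\infty$, the processes $v\chi_{\{\operatorname{dist}(\bar u,\partial U)>1/j\}}$ belong to $\cK_U$ and tend to $v$ in $\|\cdot\|_6$. So \eqref{I} is equivalent to $\cQ\le0$ on $\cK_\infty$. Denote the left side of \eqref{LMI} by $\Gamma(t,z,v)$. In Steps 1--3 we assume \eqref{I} and define $V$ by \eqref{V}.

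\emph{Step 1. For each $t$, a.s., $V(t,\cdot)$ is finite on $\cX(t)$.} Let $Z(r)=\int_0^rB\,ds+\int_0^rD\,dW$, an $n\times m$ matrix. Use Lemma~\ref{value}(ii) with $s=0$, $\zeta=0$, and $v$ equal to a basis vector times $\chi_{[0,r]}$. It shows that, a.s., $V(t,\cdot)$ is finite at the columns of $Z(r)$ for all rational $r\le t$.

Along a suitable sequence of partitions of $[0,t]$, the sums $\sum\Delta Z\,\Delta Z^\top$ converge a.s.\ to $\int_0^tDD^\top ds$. Fix $\omega$ outside these null sets and those of Lemma~\ref{value}(iii) and of Lemma~\ref{range} for $G=D$. Let $\eta$ be orthogonal to the subspace on which $V(t,\cdot)$ is finite. Then $\eta^\top Z=0$ on $[0,t]$, and hence $D^\top\eta=0$ a.e.\ on $[0,t]$. Lemma~\ref{range} gives $\eta^\top\int_0^rD\,dW=0$ for $r\le t$. Consequently $B^\top\eta=0$ a.e.\ on $[0,t]$ as well, so $\eta\perp\cX(t)$. This proves the claim.

We can therefore define an $\F_t$-measurable matrix $\tilde\Pi(t)\ge0$ by $\ip{\tilde\Pi(t)z}{z}=V(t,\pi(t)z)$.

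\emph{Step 2. Construction of $(\Pi,A,\Lambda)$.} Recall that the right limits of a supermartingale along the rationals exist a.s.\ and, with the terminal value kept, form a c\`adl\`ag supermartingale \cite[Chapter~1]{KS}.

Fix a rational $s<T$. We work on the events $\{|\tilde\Pi(s)|\le j\}\in\F_s$, which exhaust $\Omega$. On each of them, by (M2), $\ip{\tilde\Pi_s(t)z}{z}=V(t,\pi(s)z)$ is a nonnegative supermartingale on $[s,T]$ for every $z$. Let $\Pi^s$ be the right regularization of $\tilde\Pi_s$. The Doob--Meyer theorem, polarization and martingale representation give
\[
\Pi^s(t)=\Pi^s(s)-K^s(t)+\int_s^t\Lambda^sdW,\qquad t\in[s,T],
\]
where $K^s$ is predictable, c\`adl\`ag and nondecreasing in $\mathbf S^n$. Let $A^s$ be a progressive version of the a.e.\ derivative of $K^s$. Then $K^s-\int_s^\cdot A^sdr$ is nondecreasing.

For rationals $s\le s'$, we have $\Pi^s=\pi(s)\Pi^{s'}\pi(s)$ on $[s',T]$. By uniqueness of the decomposition, $A^s$ and $\Lambda^s$ satisfy the same relation a.e. By Lemma~\ref{range}(ii), for $t>0$ the matrix $\Pi^s(t)$ is therefore the same for all rational $s\le t$ close to $t$. Call this value $\Pi(t)$, and set $\Pi(0)=0$. Define $A$ and $\Lambda$ a.e.\ in the same way. These processes are progressive, being limits along dyadic $s\uparrow t$. On $[s,T]$ we have $\Pi_s=\Pi^s$, and $A_s=A^s$, $\Lambda_s=\Lambda^s$ a.e. Hence $(\Pi,A,\Lambda)$ is a matrix multiplier.

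\emph{Step 3. Proof of \eqref{LMI}.} Fix a rational $s<T$, and vectors $z\in\R^n$, $a\in\R^m$ with rational coordinates. Put
\[
\tau=T\wedge\inf\{t>s\mid\pi(t)\ne\pi(s)\},\qquad v=a\chi_{(s,\tau]},\qquad\zeta(t)=\pi(s)z+Z^v(t).
\]
By Lemma~\ref{range}, $Bv$ and $Dv$ lie in $\cX(s)$ a.e., and so $\zeta$ stays in $\cX(s)$. By Lemma~\ref{value}(ii), $V(t,\zeta(t))+I_s^t(\pi(s)z;v)$ is a supermartingale on each of the events used in Step~2. So is its right regularization, which is
\[
\ip{\Pi^s(t)\zeta(t)}{\zeta(t)}+I_s^t(\pi(s)z;v).
\]
The predictable finite variation part of this process is therefore nonincreasing. By It\^o's formula, its a.e.\ derivative is $\Gamma(t,\zeta(t),v(t))$.

Thus, for a.e.\ $(t,\omega)$, for all rational $z$ and $a$, and for all rational $s<t$ with $\pi(s)=\pi(t)$,
\[
\Gamma\big(t,\ \pi(t)z+(Z(t)-Z(s))a,\ a\big)\le0 .
\]
By Lemma~\ref{range}(ii) we may let $s\uparrow t$. Continuity in $(z,a)$ then gives \eqref{LMI}.

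\emph{Step 4. The converse.} Let a matrix multiplier satisfy \eqref{LMI}, and let $v\in\cK_\infty$. For rational $\theta>0$, put $s_i=i\theta$ and
\[
v_\theta(t)=v(t)\chi_{\{\pi(t)=\pi(s_i)\}},\qquad t\in(s_i,s_{i+1}].
\]
By Lemma~\ref{range}, $v_\theta\to v$ in $\|\cdot\|_6$ as $\theta\to0^+$, and $Bv_\theta,Dv_\theta\in\cX(s_i)$ a.e.\ on $(s_i,s_{i+1}]$. By induction on $i$, the process $\zeta=Z^{v_\theta}$ stays in $\cX(s_i)$ on $[s_i,s_{i+1}\wedge T]$. On this interval we may therefore replace $\Pi$ by $\Pi_{s_i}$ in
\[
Y(t)=\ip{\Pi(t)\zeta(t)}{\zeta(t)}+I_0^t(0;v_\theta).
\]
It\^o's formula on the successive intervals gives
\[
Y(t)\le\int_0^t\Gamma(r,\zeta(r),v_\theta(r))dr+N(t)\le N(t),
\]
where $N$ is a continuous local martingale with $N(0)=0$. Since $\Pi\ge0$, we have $N(t)\ge I_0^t(0;v_\theta)$. By \eqref{Ibound}, $N$ has an integrable lower bound, so it is a supermartingale. Hence $\cQ(v_\theta)\le\E N(T)\le0$. Letting $\theta\to0^+$ gives $\cQ(v)\le0$. \qed

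\subsection{Proof of Theorem \ref{thmC}}\label{sub:C}
Suppose that \eqref{growth} holds. Apply it to $\bar u+\lambda v$ with $v\in\cK_U$, and let $\lambda\to0^+$. By \eqref{exp2}, we get $\cQ(v)+2c'\cN(v)\le0$. Proposition~\ref{key} then gives $(\mathrm P_{2c'})$.

Conversely, assume $(\mathrm P_c)$. By Proposition~\ref{key}, $\cQ+c\,\cN\le0$ on $\cK_U$. Let $u\in\Uad$ satisfy $\|u-\bar u\|_\infty\le\eps\le1$. We use the notation of Proposition~\ref{expand} and write $\cN=\cN(v)$. Since $\Theta$ is bounded, \eqref{exp1} gives
\begin{equation}\label{lower}
J(u)-J(\bar u)\ge-\E\int_0^T\bH(t,u(t))dt+\frac c2\,\cN-C\mathcal E_1-\mathcal E_2,
\end{equation}
where
\[
\mathcal E_1=\E\Big[|\xi(T)|^3+\int_0^T|\xi|\mu\,dt\Big],\qquad
\mathcal E_2=\Big|\E\int_0^T\ip{\bS e}{v}dt\Big| .
\]
By \eqref{err},
\begin{equation}\label{ebound}
\E\sup_t|e|^2\le C\,\E\int_0^T\mu^2dt .
\end{equation}
The constants $C$ below do not depend on $u$ or $\eps$.

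\emph{Case {\rm(S1)}.} Here $\mu=|\xi|^2+|v|^2$. Put $X=\|v\|_4^4$. We have $\E\sup_t|\xi|^q\le C\,\E(\int_0^T|v|^2dt)^{q/2}$ for $q=3,4$. Together with H\"older's inequality, this gives
\[
\mathcal E_1\le C\,\E\Big(\int_0^T|v|^2dt\Big)^{3/2}
\le C\,\E\Big[\int_0^T|v|dt\,\Big(\int_0^T|v|^4dt\Big)^{1/2}\Big]\le C\sqrt{\cN X}.
\]
By \eqref{ebound}, $\E\sup_t|e|^2\le CX$. Therefore $\mathcal E_2\le C\sqrt{\cN X}$.

If $\eps$ corresponds to $M$ in (S1), then \eqref{lower} gives
\[
J(u)-J(\bar u)\ge MX+\frac c2\,\cN-C_0\sqrt{\cN X},
\]
with $C_0$ independent of $M$. The choice $M=C_0^2/c$ yields \eqref{growth} with $c'=c/4$.

\emph{Case {\rm(S2)}.} Here $\bH=0$ and $\mu=|\xi|^2+|\xi||v|$. Put $X=\|\xi\|_2^2$. The drift of $\xi$ is bounded by $C(|\xi|+\eps)$, and its diffusion coefficient by $C|\xi|$. For $q=3,4$, It\^o's formula gives
\[
\frac d{dt}\E|\xi|^q\le C\,\E\big(|\xi|^q+\eps^{q-2}|\xi|^2\big).
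\]
By Gronwall's inequality, $\sup_t\E|\xi(t)|^q\le C\eps^{q-2}X$. Using \eqref{ebound}, we deduce that
\begin{equation}\label{small}
\mathcal E_1\le C\eps X,\qquad \E\sup_t|e|^2+\E\int_0^T\mu^2dt\le C\eps^2X .
\end{equation}

Recall that $w(t)=\int_0^tv\,ds$. The process $\tilde y=y^v-b_uw$ satisfies
\[
d\tilde y=b_x(\tilde y+b_uw)dt+\sigma_x(\tilde y+b_uw)dW-(db_u)w,\qquad\tilde y(0)=0 .
\]
Hence $\|y^v\|_2^2\le C\cN$. By \eqref{small}, $X\le C\cN+C\eps^2X$. So $X\le C\cN$ for small $\eps$.

By (S2) and \eqref{err}, $\bS e$ is an It\^o process whose drift $\alpha$ and diffusion coefficient are bounded by $C(|e|+\mu)$. Integrating by parts and using \eqref{small}, we get
\[
\mathcal E_2=\Big|\E\ip{\bS(T)e(T)}{w(T)}-\E\int_0^T\ip{\alpha}{w}dt\Big|\le C\eps\sqrt{X\cN}\le C\eps\cN .
\]
Thus \eqref{lower} gives $J(u)-J(\bar u)\ge(c/2-C\eps)\cN$. For small $\eps$, this is \eqref{growth} with $c'=c/4$. \qed

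\end{document}
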